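# When Measurements Outnumber Sequences, the CloneBO Posterior Beats the Posterior It Approximates

Claude

*Autonomous unpublished manuscript*

## Abstract

CloneBO proposes antibodies by generating a family of $M$ sequences that fits laboratory measurements and reading a fitness function off that family. The family comes from an approximate posterior, which converges to the exact one as $M\to\infty$ with the data fixed. In practice, however, measurements far outnumber generated sequences. We show that in this regime the approximation error is an advantage. Let $n$ be the number of measurements times their signal-to-noise ratio. For smooth priors, the approximate posterior gives asymptotically exact posterior draws of the fitness function once $M\gg\sqrt n$, while families from the exact posterior fail to do so for $1\ll M\ll n$. For arbitrary priors on a bounded finite-dimensional class with a moment condition, the worst-case squared error has order $H/n+H/\sqrt{nM}+H^2/M^2$, where $H$ measures prior complexity. For the exact posterior it is at least of order $H/M$. Our main tool is a sharp bound on the probability that a Bayesian predictive distribution is far more accurate than its sample size suggests.

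## 1 Introduction

A generative model of evolving antibodies implicitly defines a prior over fitness functions. Amin et al. [1] use this prior for Bayesian optimization in their method CloneBO. They generate a clonal family, treat the log probability of its next member as a fitness function, and weight the family by how well that function explains the measurements.

This weighting is an approximation. The exact procedure would draw a latent clone from its posterior and then draw the family from that clone. Amin et al. prove that the two agree as the family size $M$ grows. Their experiments, however, use $M=6$ sequences and up to 75 measurements. This suggests a question: *how many measurements can a family of $M$ sequences make use of?*

One might expect the answer to be about $M$, since a random family estimates its clone with error $M^{-1/2}$. That is indeed a barrier for the exact posterior. But CloneBO applies the likelihood after the family has been drawn, so it can select families whose sampling error happens to be small, or happens to cancel the bias of the prior. We determine how much this selection gains.

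In Section 2 we review related work, and in Section 3 we define the two posteriors. In Section 4 we show that for smooth priors the answer is about $M^2$. In Section 5 we bound the probability of an unusually accurate family without any smoothness of the prior. In Section 6 we use this bound to find the worst-case error of CloneBO up to constants. In Section 7 we discuss limitations.

## 2 Related work

Fong et al. [2] sample latent quantities by generating future observations. For parametric versions of this procedure, Fong and Yiu [3] show that stopping at size $M$ leaves a Gaussian error of order $M^{-1/2}$. There the data enter through the context, and the generated sample is not reweighted. For the reweighted procedure, Prop. 6.2 of [1] gives convergence for fixed data, with no rate.

Barron's chain rule argument [4] shows that prior mass $e^{-H}$ near the truth gives average predictive error of order $\sqrt{H/M}$. With the prior-mass method of Ghosal et al. [5], which we also use, bounds at this radius lead to squared error $H/n+H/M$. We extend them down to the radius $H/M$.

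Chosen examples are known to beat random ones, in herding [6] and in machine teaching [7, 8]. For Bayesian sequence models, Genewein et al. [9] argue that a long enough prompt can reach any supported task, and Wenliang et al. [10] find by exhaustive search that optimal prompts are often atypical. For our question it is not enough that a good family exists. We need its probability under the model.

Several devices in our proofs are borrowed. We use the coordinates of Amari [11], a teaching distribution of the kind studied by Shafto et al. [12], a one-coordinate cavity identity [13], and Mendelson's small-ball method [14].

## 3 Background

Let $\mathcal X$ be a finite set of sequences. A *clone* is a distribution $\theta$ on $\mathcal X$, with fitness $F_\theta=\log\theta$. The prior $\pi$ on clones is already conditioned on the starting antibody. A *family* $x\in\mathcal X^M$ has probability and fitness function

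$$p(x)=\int\theta^{\otimes M}(x)\,d\pi(\theta),\qquad F^M_x=\log p(\cdot\mid x)=\log\int\theta\,d\pi(\theta\mid x).$$

We measure fixed sequences $\hat X_1,\dots,\hat X_N$, possibly with repeats, and observe

$$Y_j=TF_*(\hat X_j)+b+\sigma Z_j .$$

Here $F_*$ is the fitness of a true clone $\theta_*$ in the support of $\pi$, the constants $T>0$ and $b$ are unknown, and $Z$ is standard Gaussian. Let $\mathrm{Std}(F)$ be the standard deviation of the values $F(\hat X_j)$. Let $u(F)\in\mathbb R^N$ be the vector of these values, centred and scaled to unit length. Put

$$u_*=u(F_*),\qquad n=NT^2\,\mathrm{Std}(F_*)^2/\sigma^2,\qquad y=\sqrt n\,u_*+Z .$$

We call $n$ the effective number of measurements.

With flat priors on $T$ and $b$, the marginal likelihood is [1, Prop. 6.1] proportional to $\mathrm{Std}(F)^{-1}e^{R^2/2}\Phi(R)$, where $R=\langle y,u(F)\rangle$ and $\Phi$ is the Gaussian CDF. We normalize it as

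$$L(F)=\frac{\Phi(R)\,e^{-(|y|^2-R^2)/2}}{\mathrm{Std}(F)}=\frac{1}{\sqrt{2\pi}\,\mathrm{Std}(F)}\int_0^\infty e^{-|y-tu(F)|^2/2}\,dt. \tag{1}$$

The posterior on clones is $\pi(d\theta\mid Y)\propto L(F_\theta)\pi(d\theta)$. The *CloneBO posterior* and the *exact posterior* on families are

$$\tilde p_M(x)\propto p(x)L(F^M_x),\qquad p_M(x)=\int\theta^{\otimes M}(x)\,\pi(d\theta\mid Y).$$

In either case, the function used to propose sequences is $F^M_x$.

Our running example has three sequences, measured equally often, and clones

$$\theta_w=\left(\frac{1-w}{8},\ \frac{3(1-w)}{8},\ \frac{1+w}{2}\right),\qquad |w|\le\tfrac12 . \tag{2}$$

## 4 A square-root law for smooth priors

The law of $F^M$ under $\tilde p_M$ is itself an exact posterior, whose prior is the law of $F^M$ under $p$. What matters is therefore how finely that law fills the space of fitness functions. For smooth priors it does so at scale $1/M$.

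We call the problem *smooth* if the following hold.

- The clones $\theta_\lambda$ are strictly positive and depend smoothly on $\lambda$ in a closed ball $\Theta\subset\mathbb R^r$, with $r\ge1$.
- The prior has a positive Lipschitz density on $\Theta$, and the true parameter $\lambda_*$ is interior.
- Every mixture $q$ of clones has $\mathrm{Std}(\log q)>0$, so that (1) is finite.
- The map $\lambda\mapsto u(F_{\theta_\lambda})$ is injective and has injective derivative.

We let $n\to\infty$ by sending $\sigma\to0$. This is equivalent to replicating the measured panel.

**Proposition 4.1.** (Proof in App. A.1.) *Fix a smooth problem and a value of $Z$. As $n\to\infty$, the law of $\sqrt n(F_\theta-F_*)\in\mathbb R^{\mathcal X}$ under $\pi(\cdot\mid Y)$ converges to a Gaussian law $\mathcal N_Z$. Moreover:*

*(a) If $M/\sqrt n\to\infty$, then under $\tilde p_M$ the law of $\sqrt n(F^M-F_*)$ converges to the same $\mathcal N_Z$.*

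*(b) If $M\to\infty$ and $M/n\to0$, then under $p_M$ the law of $\sqrt M(F^M-F_*)$ converges to a centred Gaussian with nonzero covariance.*

*(c) If both conditions hold, then $\mathrm{TV}(\tilde p_M,p_M)\to1$.*

So for $\sqrt n\ll M\ll n$, the CloneBO posterior is asymptotically singular to its target. Yet it gives fitness functions with the correct posterior centre and spread, including on unmeasured sequences, and its target does not.

The square root cannot be improved in general. For the uniform prior in (2), $F^M$ takes at most $M+1$ values. The true clones within $K/\sqrt n$ of one of these values have prior mass $O(KM/\sqrt n)$.

## 5 How finely a short family resolves fitness

A learned prior need not be smooth. It may have atoms, gaps, or clusters narrower than $M^{-1/2}$. Then even a family with perfectly representative frequencies can give a biased prediction, and only atypical families correct the bias. In this section we show that accuracy $\delta$ costs at most about $H+H^2/(M\delta^2)$ in log probability.

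### 5.1 Steering an arbitrary prior

If the family size may vary, no assumptions are needed.

**Proposition 5.1.** (Proof in App. A.2.) *Let $\pi$ be any prior, and let $\mathcal B$ be a closed convex set of clones with $\pi(\mathcal B)\ge e^{-H}$, where $H>0$. For every $\delta\ge2H/M$,*

$$\frac1M\sum_{m=0}^{M-1}p\Big(\mathrm{TV}\big(p(\cdot\mid X_{1:m}),\mathcal B\big)\le\delta\Big)\ \ge\ \frac14\exp\Big(-H-\frac{2H^2}{M\delta^2}\Big).$$

CloneBO prescribes the size, and at a prescribed size this bound is false. Take $\mathcal X=\mathbb F_q^2$. Put prior mass $1/2$ on the uniform clone, and mass $1/2$ on the uniform distribution over the graph of a uniformly random polynomial of degree less than $M$.

With probability at least $1-M^2/q$, the $M$ sampled points have distinct first coordinates. The two halves of the prior then have equal likelihood, and the polynomial is determined. So the predictive is at distance $(1-1/q)/2$ from the uniform clone. Letting $q\to\infty$ rules out any bound in terms of $H$, $M$ and $\delta<1/2$ alone.

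### 5.2 Families of a prescribed size

We therefore restrict the class of fitness functions, but leave the prior on that class arbitrary. Let $\mu=\int\theta\,d\pi$, let $\|\cdot\|$ be the $L^2(\mu)$ norm, and let $\nu$ be the empirical distribution of the measured sequences.

**(A1)** Clones in the support are strictly positive, and any two satisfy $|F_\theta-F_{\theta'}|\le B$ pointwise.

**(A2)** The differences $F_\theta-F_{\theta'}$ and the constants lie in a linear space $V$ of dimension $d$. Every $g\in V$ satisfies $\max(\|g\|_{L^4(\mu)},\|g\|_{L^4(\nu)})\le\kappa\|g\|$.

For example, $V$ may consist of additive functions or of interactions of bounded order. Suppose $\mu$ is within a constant factor of a site-independent law whose letter probabilities are bounded below. Then hypercontractivity [15, Ch. 10] gives the $L^4(\mu)$ bound independently of sequence length. The $L^4(\nu)$ bound asks that the measured library have comparable fourth moments.

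**Proposition 5.2.** (Proof in App. A.3.) *Assume (A1) and (A2). Suppose that $H\ge d$, $\delta\ge H/M$, and $\pi(\|F_\theta-F_*\|\le\delta)\ge e^{-H}$. Then, with $C$ depending only on $B$ and $\kappa$,*

$$p\big(\|F^M-F_*\|_{L^2(\nu)}\le C\delta\big)\ \ge\ \exp\Big(-C\Big[H+\frac{H^2}{M\delta^2}\Big]\Big).$$

The examples in App. A.5 show that the exponent and the smallest radius $H/M$ are both optimal up to constants.

## 6 Inference with an arbitrary prior

The likelihood sees a fitness function only up to increasing affine maps. We therefore measure error by correlation on the measured sequences. For a posterior $q$ on families, define the risk

$$\mathcal R(q)=\mathbb E_Z\,\mathbb E_{x\sim q}\big[1-\mathrm{Cor}(F^M_x,F_*)\big]=\tfrac12\,\mathbb E_Z\,\mathbb E_{x\sim q}|u(F^M_x)-u_*|^2 .$$

### 6.1 Bounding the risk

Amin et al. keep their likelihood bounded by assuming that fitness varies across the measured sequences. We need the same condition for mixtures.

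**(A3)** Every mixture $q$ of clones in the support has $\mathrm{Std}(\log q)\ge s_0>0$.

This holds if fixed fractions of the measurements go to a positive and a negative control that every clone separates by a margin.

Let $J$ be the number of distinct measured sequences, and put $D=\min\{J,\ d\log(MN)\}$.

**Proposition 6.1.** (Proof in App. A.4.) *Assume (A1)–(A3). Let $H\ge d$ and*

$$\varepsilon^2=\frac Hn+\frac H{\sqrt{nM}}+\frac{H^2}{M^2}.$$

*If $\pi(\|F_\theta-F_*\|\le\varepsilon)\ge e^{-H}$, then*

$$\mathcal R(\tilde p_M)\le C\big(\varepsilon^2+D/n\big).$$

*Without any prior mass condition, the risk averaged over $\theta_*\sim\pi$ is at most $C\varepsilon^2$ with $H=C'd\log(MN)$. The constants depend only on $B$, $\kappa$ and $s_0$.*

### 6.2 Matching lower bounds

**Proposition 6.2.** (Proof in App. A.5.) *Consider priors on two clones from (2) that give the true clone mass $e^{-H}$. They satisfy (A1)–(A3) with absolute constants and $d=J=3$. There is an absolute $c>0$ such that, whenever $3\le H\le\min(n,M)$:*

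*(a) some such prior has $\mathcal R(\tilde p_M)\ge c\,\varepsilon^2$;*

*(b) some such prior has $\mathcal R(p_M)\ge c\,H/M$.*

Over problems with $D\le H$, the worst-case risk of CloneBO therefore has three regimes.

| Measurements | Worst-case risk | Limiting factor |
|---|---|---|
| $H\le n\le M$ | $H/n$ | measurement noise |
| $M\le n\le M^3/H^2$ | $H/\sqrt{nM}$ | accurate families are improbable |
| $n\ge M^3/H^2$ | $H^2/M^2$ | no more accurate family exists |

The worst-case risk of the exact posterior stays at least of order $H/M$ however many measurements are taken. So CloneBO has worst-case risk of smaller order whenever $H\ll M\ll n$.

## 7 Conclusion

Closeness to the exact posterior on families is a misleading criterion when measurements outnumber sequences. A correction that brought CloneBO to its nominal target would lose the square-root law and worsen the worst-case risk.

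Our results concern an exactly exchangeable model and exact samples from $\tilde p_M$. They do not bound the error of a trained network or the number of particles needed for sampling. The rates in Section 6 are informative only when $M$ exceeds $d$, so they do not certify $M=6$ for real antibodies. We also treat a fixed set of measurements. Regret under adaptive measurements is a natural next question.

## A Theoretical results

Constants $c,C>0$ may change from line to line. We use two elementary facts. First, data processing gives $\mathrm{KL}(Q\|P)\ge Q(\mathcal E)\log(1/P(\mathcal E))-\log2$, so

$$Q(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad P(\mathcal E)\ge\tfrac14e^{-2\mathrm{KL}(Q\|P)}. \tag{3}$$

Second, for a unit vector $u$ and $t\ge0$, the triangle inequality shows that $\varrho=|tu-\sqrt n\,u_*|$ satisfies

$$\varrho\ge|t-\sqrt n|,\qquad \varrho\ge\tfrac12\sqrt n\,|u-u_*|. \tag{4}$$

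### A.1 Smooth priors

**Proof of Prop. 4.1.** Constants here may depend on the problem and on $Z$. Write $F_\lambda=F_{\theta_\lambda}$. Dots denote derivatives in $\lambda$, and $I_\lambda=\dot F_\lambda^\top\dot\theta_\lambda$ is the Fisher information. It is positive definite because $\dot u$, and hence $\dot F$, is injective.

*Coordinates.* Let $\mathcal H\subset\mathbb R^{\mathcal X}$ be the vectors with sum zero, and let $\hat\theta$ be the empirical distribution of the family. Put $\tilde\theta=\hat\theta+U/M$, where $U$ is independent and uniform on a bounded fundamental cell of the lattice $\mathbb Z^{\mathcal X}\cap\mathcal H$. Let $P$ be the prior joint law of $(\lambda,x,U)$. Set

$$\tau=\frac{\log M}{\sqrt M},\qquad\mathcal G=\{|\tilde\theta-\theta_\lambda|\le\tau\}.$$

Hoeffding's inequality gives $P(\mathcal G^c)\le Ce^{-c\log^2M}$.

For $l$ near $\lambda_*$, let the columns of $K_l$ be a smoothly varying basis of $\{e\in\mathcal H:\dot F_l^\top e=0\}$. This space is complementary in $\mathcal H$ to the range of $\dot\theta_l$, since $I_l$ is invertible. So $(l,a)\mapsto\theta_l+K_la$ is a chart near $\theta_*$.

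Fix a small neighbourhood $\mathcal W$ of $\theta_*$, with closure inside this chart, and a closed ball $\mathcal U$ around $\lambda_*$ whose clones lie in the interior of $\mathcal W$. When $\tilde\theta\in\mathcal W$, write $(\tilde\lambda,a)$ for its coordinates. Put

$$\mathcal G_0=\mathcal G\cap\{\tilde\theta\in\mathcal W,\ \tilde\lambda\in\mathcal U\}.$$

On $\mathcal G_0$, for large $M$, the clone $\theta_\lambda$ has coordinates $(\lambda,0)$. Hence $|\lambda-\tilde\lambda|+|a|=O(\tau)$.

*Step 1: the fitness is determined by $\tilde\lambda$ up to $O(1/M)$.* On $\mathcal G_0$, write $l=\tilde\lambda$ and $e=K_la$. Since $\dot F_l^\top e=0$, the log likelihood ratio of $l+h$ to $l$ given the family is

$$-M\,\mathrm{KL}(\theta_l\|\theta_{l+h})+M\langle e,F_{l+h}-F_l-\dot F_lh\rangle+O(|h|).$$

The divergence is at least $c|h|^2$ and $|e|=O(\tau)$, so this expression is at most $-cM|h|^2+C$. It also equals $-\frac M2h^\top\hat Ih+O(M|h|^3+|h|)$, with $\hat I=I_l+O(\tau)$.

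The unnormalized posterior density of $z=\sqrt M h$ is therefore bounded by $Ce^{-c|z|^2}$. On $|z|\le M^{1/6}$ it equals

$$\pi(l)\,e^{-z^\top\hat Iz/2}\Big(1+O\big((1+|z|^3)/\sqrt M\big)\Big).$$

The leading term is even, so the posterior means of $h$ and $|h|^2$ are both $O(1/M)$. Expanding $\theta_{l+h}$ gives

$$F^M=F_{\tilde\lambda}+O(1/M)\quad\text{uniformly on }\mathcal G_0. \tag{5}$$

*Step 2: $\tilde\lambda$ has nearly the prior density.* Let $\varphi_\lambda$ be the density on $\mathcal H$ of $N(0,\Sigma_\lambda/M)$, where $\Sigma_\lambda=\mathrm{diag}(\theta_\lambda)-\theta_\lambda\theta_\lambda^\top$. Since $M\tau^3\to0$, Stirling's formula shows that the density of $\tilde\theta$ given $\lambda$ is $(1+o(1))\varphi_\lambda(\tilde\theta-\theta_\lambda)$, uniformly on $\mathcal G$.

So the law of $\tilde\lambda$, restricted to $\mathcal G_0$, has density

$$g_M(l)=(1+o(1))\iint_{|\xi|\le\tau}\pi(\lambda)\,\varphi_\lambda(\xi)\,j(l,a)\,da\,d\lambda,\qquad\xi=\theta_l+K_la-\theta_\lambda,$$

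where $j$ is the Jacobian of the chart. On this domain $|\lambda-l|+|a|=O(\tau)$. At relative cost $o(1)$, we may replace $\pi(\lambda)$ by $\pi(l)$, $\varphi_\lambda$ by $\varphi_l$, and $j$ by $|\det(\dot\theta_\lambda,K_l)|$. The last quantity is the Jacobian of the local diffeomorphism $(\lambda,a)\mapsto\xi$. Changing variables gives

$$g_M(l)=(1+o(1))\,\pi(l)\quad\text{uniformly on }\mathcal U. \tag{6}$$

*Step 3: reweighting.* From (1), (4) and $|y-tu|^2\ge\varrho^2/2-|Z|^2$, every log mixture $F$ satisfies

$$L(F)\le Ce^{-n|u(F)-u_*|^2/32}. \tag{7}$$

Assume $M/\sqrt n\to\infty$, and now put $z=\sqrt n(\tilde\lambda-\lambda_*)$. By (5) and (7), $L(F^M)\le Ce^{-c|z|^2}$ on $\mathcal G_0$.

For fixed $z$, (5) gives $\sqrt n(u(F^M)-u_*)\to\dot u_*z$. The quantity $|y|^2-R^2$ in (1) is the squared distance from $y$ to the line through $u(F^M)$. Therefore

$$L(F^M)\to\mathrm{Std}(F_*)^{-1}e^{-|Z_\perp-\dot u_*z|^2/2},$$

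where $Z_\perp$ is the component of $Z$ orthogonal to $u_*$. By (6) and dominated convergence, for bounded continuous $\psi$,

$$n^{r/2}\,\mathbb E_P[L(F^M)\psi(z);\mathcal G_0]\to\frac{\pi(\lambda_*)}{\mathrm{Std}(F_*)}\int\psi(z)\,e^{-|Z_\perp-\dot u_*z|^2/2}\,dz.$$

On $\mathcal G$, the posterior given the family is proportional to $\pi(\lambda')\exp\{-M[\mathrm{KL}(\theta_\lambda\|\theta_{\lambda'})+O(\tau)]\}$. Hence $F^M-F_\lambda\to0$ uniformly there. On $\mathcal G\setminus\mathcal G_0$, the parameter $\lambda$ stays away from $\lambda_*$, so $u(F^M)$ stays away from $u_*$. By (7), and since $n\le M^2$ eventually,

$$n^{r/2}\,\mathbb E_P[L(F^M);\mathcal G_0^c]\le Cn^{r/2}\big(e^{-cn}+e^{-c\log^2M}\big)\to0.$$

After reweighting, $z$ thus converges to the Gaussian with density proportional to $e^{-|Z_\perp-\dot u_*z|^2/2}$. Let $\mathcal N_Z$ be its image under $\dot F_*$. Then (5) proves (a). The same calculation, with $\lambda$ and $F_\lambda$ in place of $\tilde\lambda$ and $F^M$, gives the limit for $\pi(\cdot\mid Y)$.

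*Step 4: the exact posterior.* Under the hypotheses of (b), a posterior draw satisfies $\lambda-\lambda_*=O_P(n^{-1/2})=o_P(M^{-1/2})$. The family is an independent sample from $\theta_\lambda$. So $\sqrt M(\tilde\theta-\theta_*)$ converges to $N(0,\Sigma_*)$, and $\mathcal G_0$ has probability tending to one.

The derivative of $\tilde\theta\mapsto\tilde\lambda$ at $\theta_*$ is $I_*^{-1}\dot F_*^\top$. By (5), $\sqrt M(F^M-F_*)$ converges to $N(0,\dot F_*I_*^{-1}\dot F_*^\top)$, which proves (b).

For (c), the event $|F^M-F_*|\le(nM)^{-1/4}$ has probability tending to one under $\tilde p_M$ and to zero under $p_M$. ∎

### A.2 Steering at a variable size

**Proof of Prop. 5.1.** Let $p^{\mathcal B}$ be the law of the family under the prior $\pi(\cdot\mid\mathcal B)$, so that $p\ge e^{-H}p^{\mathcal B}$. After $m$ sequences, let $b_m$ and $a_m$ be the predictives of $p^{\mathcal B}$ and $p$. By convexity, $b_m\in\mathcal B$.

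Put $S_m=\{b_m>a_m\}$ and $\eta=2H/(M\delta)\le1$. Let $Q$ draw the next sequence from

$$q_m=b_m\big(1+\eta\mathbf 1_{S_m}-\eta\,b_m(S_m)\big).$$

Since $b\log(b/a)\ge b-a$,

$$\mathbb E_{q_m}\log\frac{b_m}{a_m}=\big(1-\eta b_m(S_m)\big)\mathrm{KL}(b_m\|a_m)+\eta\sum_{S_m}b_m\log\frac{b_m}{a_m}\ \ge\ \eta\,\mathrm{TV}(b_m,a_m).$$

The logarithms telescope to $\log(p^{\mathcal B}(x)/p(x))\le H$. For an independent uniform $m\in\{0,\dots,M-1\}$, it follows that $\mathbb E_Q\mathrm{TV}(b_m,a_m)\le\delta/2$. So this distance is at most $\delta$ with probability at least $1/2$.

Also $\mathrm{KL}(q_m\|b_m)\le\chi^2(q_m\|b_m)\le\eta^2/4$, so $\mathrm{KL}(Q\|p^{\mathcal B})\le H^2/(M\delta^2)$. Now apply (3) and $p\ge e^{-H}p^{\mathcal B}$. ∎

### A.3 Steering at a prescribed size

**Proof of Prop. 5.2.** Constants here depend only on $B$ and $\kappa$. Since $|F^M-F_*|\le B$, we may assume $\delta\le c_0$ for a small constant $c_0$. Then $M\ge d/c_0$.

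Let $\mathcal B$ be the set of clones in the support with $\|F_\theta-F_*\|\le\delta$. It suffices to prove, for each $\theta_0\in\mathcal B$, that

$$\theta_0^{\otimes M}\big(\|F^M-F_{\theta_0}\|_{L^2(\nu)}\le C\delta\big)\ge\exp\big(-C[H+H^2/(M\delta^2)]\big), \tag{8}$$

and then to integrate over $\mathcal B$.

Fix $\theta_0$ and put $f_\theta=F_\theta-F_{\theta_0}$. From now on, $\|\cdot\|$ and the standard deviation $\mathrm{sd}$ refer to $\theta_0$. Because $e^{-B}\le\theta_0/\mu\le e^B$, (A2) holds with $\theta_0$ in place of $\mu$ and a new constant, and $\|f_\theta\|\le C\delta$ on $\mathcal B$. Since $\theta_0(e^{f_\theta})=1$, Taylor's theorem gives

$$\alpha\|f_\theta\|^2\le-\theta_0(f_\theta)\le C\|f_\theta\|^2,\qquad\alpha=e^{-B}/2. \tag{9}$$

Let $f_{\mathcal B}$ be the mean of $f_\theta$ under $\pi(\cdot\mid\mathcal B)$.

We will steer only a small fraction of the family. The remaining members keep the posterior concentrated.

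*Step 1: a pool of sequences.* Put $k=\lfloor\alpha e^{-4B}M/16\rfloor$. Draw pairs $z_i^+,z_i^-$ for $i\le k$ and single sequences $z_i$ for $k<i\le M$, all independently from $\theta_0$. A sign vector $s\in\{\pm1\}^k$ selects one member of each pair and so defines a family $x(s)$. With uniform signs, $x(s)\sim\theta_0^{\otimes M}$.

The sum of a function $g$ over $x(s)$ is $Ag+\sum_is_i\Delta_ig$, where

$$\Delta_ig=\frac{g(z_i^+)-g(z_i^-)}2,\qquad Ag=\sum_{i\le k}\frac{g(z_i^+)+g(z_i^-)}2+\sum_{i>k}g(z_i).$$

We claim that each of the following holds with probability at least $7/8$.

- **(P1)** $|Ag-M\theta_0(g)|\le C\sqrt{Md}\,\|g\|$ for all $g\in V$.
- **(P2)** $\sum_i(\Delta_if_\theta)^2\le2k\|f_\theta\|^2+Cd$ for all $\theta$ in the support.
- **(P3)** For every $g\in V$, at least $ck$ indices satisfy $|\Delta_ig|\ge\mathrm{sd}(g)/4$.
- **(P4)** $\sum_i(\Delta_if_{\mathcal B})^2\le CM\delta^2$.

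For (P1), expand in an orthonormal basis of $V$. The squared supremum over $\|g\|\le1$ has mean at most $Md$, and Markov's inequality applies. Markov's inequality also gives (P4).

For a 1-Lipschitz $\phi$ with $\phi(0)=0$, symmetrization and contraction [16, Lemma 6.3 and Thm. 4.12] give

$$\mathbb E\sup_{g\in V,\|g\|\le t}\Big|\sum_i\phi(\Delta_ig)-k\,\mathbb E\phi(\Delta_1g)\Big|\le4\,\mathbb E\sup_{g\in V,\|g\|\le t}\Big|\sum_i\epsilon_i\Delta_ig\Big|\le4t\sqrt{kd}, \tag{10}$$

where the $\epsilon_i$ are independent uniform signs.

For (P2), apply (10) to the $2B$-Lipschitz function $\phi(\cdot)=\min((\cdot)^2,B^2)$ at radii $t_j=2^j\sqrt{d/k}$, $j\ge0$. The $j$th supremum has mean at most $8B2^jd$. By Markov's inequality and a union bound, with probability at least $7/8$ it is at most $Cd\,3^j\le d\,4^{j-1}+C'd$ for every $j$. Given $\theta$, take the least $j$ with $\|f_\theta\|\le t_j$, so that $d\,4^{j-1}\le k\|f_\theta\|^2+d$. Since $|\Delta_if_\theta|\le B$ and $\mathbb E(\Delta_1f_\theta)^2\le\|f_\theta\|^2$, (P2) follows.

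For (P3), we may assume $\theta_0(g)=0$ and $\|g\|=1$. Then $\mathbb E(\Delta_1g)^2=1/2$ and $\mathbb E(\Delta_1g)^4\le C$. The Paley–Zygmund inequality gives $|\Delta_1g|\ge1/2$ with probability at least $2c$. Apply (10) to the 4-Lipschitz function $\min(1,(4|\cdot|-1)_+)$. With probability at least $7/8$, the count in (P3) is at least $2ck-C\sqrt{kd}$ for all $g$. This is at least $ck$ when $c_0$ is small.

Fix a pool with all four properties. By (9) and (P1),

$$Af_\theta\le-\tfrac\alpha2M\|f_\theta\|^2+Cd,\qquad Af_{\mathcal B}\ge-C(M\delta^2+d). \tag{11}$$

*Step 2: a distribution on signs.* For $s\in[-1,1]^k$, define

$$\Lambda(s)=\log\int\exp\Big(Af_\theta+\sum_is_i\Delta_if_\theta\Big)\,d\pi(\theta),$$

and let $\rho_s$ be the corresponding normalized tilt of $\pi$. At a sign vector, $\rho_s=\pi(\cdot\mid x(s))$. Put

$$\bar f=\int f_\theta\,d\rho_s,\qquad v=\int\|f_\theta\|^2\,d\rho_s,\qquad v_i=\int(\Delta_if_\theta)^2\,d\rho_s.$$

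Then $\bar f\in V$ and $\partial_i\Lambda=\Delta_i\bar f$. Set

$$\beta=\frac H{M\delta^2},\qquad Q(s)\propto e^{-\beta\Lambda(s)}\ \text{ on }\{\pm1\}^k,\qquad h(t)=\min(\beta t^2,|t|).$$

The function $h$ is 2-Lipschitz, and $t\tanh(\beta t)\ge h(t)/2$.

Let $m_i$ be the average of $\partial_i\Lambda$ as $s_i$ runs over $[-1,1]$ with the other signs fixed. Given those signs, the mean of $s_i$ under $Q$ is $-\tanh(\beta m_i)$.

Moving $s_i$ along this segment changes the density of $\rho_s$ by a factor of at most $e^{4B}$. The second derivative $\partial_i^2\Lambda$ is the variance of $\Delta_if_\theta$, so it is at most $e^{4B}v_i(s)$ on the whole segment. Hence $|\Delta_i\bar f-m_i|\le e^{4B}v_i$, and

$$\mathbb E_Q[s_i\Delta_i\bar f]\le-\tfrac12\mathbb E_Qh(m_i)+e^{4B}\mathbb E_Qv_i\le-\tfrac12\mathbb E_Qh(\Delta_i\bar f)+2e^{4B}\mathbb E_Qv_i. \tag{12}$$

By (P2) and the choice of $k$, we have $2e^{4B}\sum_iv_i\le\frac\alpha4Mv+Cd$. By (P3), $\sum_ih(\Delta_i\bar f)\ge cM\,h(\mathrm{sd}\,\bar f)$. By (11), $A\bar f\le-\frac\alpha2Mv+Cd$. Insert these bounds and (12) into the identity

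$$\Lambda(s)=A\bar f+\sum_is_i\Delta_i\bar f-\mathrm{KL}(\rho_s\|\pi),$$

and drop the divergence. For a sufficiently large constant $C_1$, we obtain

$$cM\,\mathbb E_Q\big[v+h(\mathrm{sd}\,\bar f)\big]\le G:=C_1d-\mathbb E_Q\Lambda. \tag{13}$$

*Step 3: the cost of steering.* Let $Q_0$ be uniform on signs, and put $K=\mathrm{KL}(Q\|Q_0)$. By Jensen's inequality, $\cosh t\le e^{t^2/2}$, (11) and (P2),

$$\mathbb E_{Q_0}\Lambda\le\log\int\exp\Big(Af_\theta+\tfrac12\sum_i(\Delta_if_\theta)^2\Big)d\pi\le C_1d.$$

Jensen's inequality then gives

$$K=-\beta\,\mathbb E_Q\Lambda-\log\mathbb E_{Q_0}e^{-\beta\Lambda}\le\beta G.$$

Restricting the integral defining $\Lambda$ to $\mathcal B$ gives

$$\Lambda(s)\ge-H+Af_{\mathcal B}+\sum_is_i\Delta_if_{\mathcal B}.$$

For any real $a_i$, the variational formula for relative entropy gives $|\mathbb E_Q\sum_is_ia_i|\le(2K\sum_ia_i^2)^{1/2}$. With (11), (P4) and $\beta M\delta^2=H$, it follows that

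$$G\le C(H+M\delta^2)+C\sqrt{HG}.$$

Therefore

$$G\le C(H+M\delta^2),\qquad K\le C\Big(H+\frac{H^2}{M\delta^2}\Big). \tag{14}$$

*Step 4: accuracy.* By (13), (14) and Markov's inequality, with $Q$-probability at least $1/2$,

$$v+h(\mathrm{sd}\,\bar f)\le C(H/M+\delta^2).$$

On this event $v\le C\delta$. If $\delta^2\ge H/M$, then $\|\bar f\|\le\sqrt v\le C\delta$. Otherwise $h(\mathrm{sd}\,\bar f)\le CH/M$, so

$$\mathrm{sd}\,\bar f\le C\max\big\{H/M,\ \sqrt{H/(\beta M)}\big\}=C\delta.$$

Since $|\theta_0(\bar f)|\le Cv$ by (9), we again have $\|\bar f\|\le C\delta$.

Finally, $F^M-F_{\theta_0}=\log\int e^{f_\theta}d\rho_s$. Jensen's inequality and $\log t\le t-1$ give the pointwise bound

$$0\le F^M-F_{\theta_0}-\bar f\le C\int f_\theta^2\,d\rho_s.$$

By Minkowski's inequality and (A2),

$$\|F^M-F_{\theta_0}\|_{L^2(\nu)}\le C\|\bar f\|+Cv\le C\delta.$$

By (3), this event has $Q_0$-probability at least $e^{-2K}/4$. The pool satisfies (P1)–(P4) with probability at least $1/2$, so (14) proves (8). ∎

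### A.4 The risk bound

**Proof of Prop. 6.1.** Write $u_x=u(F^M_x)$, $e=tu_x-\sqrt n\,u_*$ and $\varrho=|e|$. By (1), $\tilde p_M$ is the marginal of the following law on pairs $(x,t)$ with $t>0$:

$$\frac1{\mathcal Z}\exp\big(\langle Z,e\rangle-\varrho^2/2\big)\,d\Pi,\qquad d\Pi=p(x)\,\frac{\mathrm{Std}(F_*)}{\mathrm{Std}(F^M_x)}\,dt.$$

The two standard deviations are at least $s_0$ and differ by at most $B$, so their ratio lies in $[c,C]$. For log mixtures $F$ and $F'$ we also have

$$|u(F)-u(F')|\le(2/s_0)\,\|F-F'\|_{L^2(\nu)}. \tag{15}$$

*The noise.* We claim that there is a function $\xi$ of $Z$ such that

$$\langle Z,e\rangle\le\varrho^2/4+\xi\ \text{ for all }(x,t),\qquad\mathbb E\xi\le C(D+n\varepsilon^2). \tag{16}$$

All vectors $e$ lie in a fixed space of dimension $J$. If $D=J$, take $\xi$ to be the squared length of the projection of $Z$ onto that space.

Otherwise, note that $F^M_x$ depends on $x$ only through the functional $g\mapsto\sum_ig(x_i)$ on $V$. In the norm dual to the supremum norm, this functional has size at most $M$. Changing it by $\epsilon$ changes $F^M$ by at most $2B\epsilon$ pointwise. Put $\eta=1/(M\sqrt N)$. By (15) and the volume bound for covering numbers, the vectors $u_x$ have an $\eta$-net of log cardinality at most $Cd\log(MN)$.

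Let $\zeta$ be the largest length of the projection of $Z$ onto $\mathrm{span}(u',u_*)$, over net points $u'$. A union bound gives $\mathbb E\zeta^2\le Cd\log(MN)$. Approximating $u_x$ by a net point and using $t\le\sqrt n+\varrho$, we get

$$\langle Z,e\rangle\le\zeta\varrho+2\eta|Z|(\sqrt n+\varrho).$$

Take $\xi=(\zeta+2\eta|Z|)^2+2\eta|Z|\sqrt n$. This proves (16), since $\sqrt n/M\le1+n/M^2\le n\varepsilon^2$.

*The normalizer.* Apply Prop. 5.2 with $\delta=\varepsilon$ to the set

$$\mathcal E=\{(x,t):\|F^M_x-F_*\|_{L^2(\nu)}\le C\varepsilon,\ \ 0\le t-\sqrt n\le1\}.$$

Because $n\varepsilon^2\ge H$ and $\varepsilon^4\ge H^2/(nM)$, we get $\log\Pi(\mathcal E)\ge-Cn\varepsilon^2$. On $\mathcal E$, (15) gives $\varrho^2\le Cn\varepsilon^2$. Restrict the integral defining $\mathcal Z$ to $\mathcal E$, apply Jensen's inequality, and use $\mathbb EZ=0$. This gives $\mathbb E\log\mathcal Z\ge-Cn\varepsilon^2$.

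*The risk.* By Jensen's inequality and (16),

$$\tfrac18\,\mathbb E[\varrho^2\mid Z]\le\log\mathbb E[e^{\varrho^2/8}\mid Z]\le\xi+\log\int e^{-\varrho^2/8}\,d\Pi-\log\mathcal Z.$$

The integral is at most $C$, by the first inequality in (4). So $\mathbb E\varrho^2\le C(D+n\varepsilon^2)$. The second inequality in (4) gives $\mathcal R(\tilde p_M)\le2\,\mathbb E\varrho^2/n$, which proves the first claim.

For the second, partition the support into at most $(CM)^d$ cells whose fitness functions have diameter at most $1/M\le\varepsilon$. Take $H=C'd\log(MN)$ with $C'$ large, noting that $N\ge2$ by (A3). The cells of mass less than $e^{-H}$ have total mass at most $M^{-2}$, and the risk never exceeds 2. On all other cells the first claim applies, with $D\le H$. ∎

### A.5 The lower bounds

**Proof of Prop. 6.2.** A mixture of clones from (2) is again of the form (2). Assumptions (A1)–(A3) hold with $B=\log3$, $V=\mathbb R^3$, $\kappa=4$ and $s_0=(\log3)/\sqrt6$.

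After averaging replicates, we may take $u$ and $Z$ in $\mathbb R^3$. The smooth map $w\mapsto u(\log\theta_w)$ is bi-Lipschitz, because $u_2-u_1$ is bounded below and

$$\frac{u_3-u_1}{u_2-u_1}=\frac1{\log3}\log\frac{4(1+w)}{1-w}.$$

For $0<w\le1/2$, take $\theta_*=\theta_0$ and $\pi=e^{-H}\delta_{\theta_0}+(1-e^{-H})\delta_{\theta_w}$. Let

$$\mathcal E=\{x:\pi(\theta_0\mid x)\ge\tfrac12\}.$$

Outside $\mathcal E$, the predictive is $\theta_{w'}$ with $w'>w/2$, so the loss is at least $cw^2$.

On $\mathcal E$, the sum $\ell=\sum_i\log(\theta_0/\theta_w)(x_i)$ is at least $\log(e^H-1)\ge2H/3$. Its terms lie in $[-w,2w]$ and have mean $-\frac12\log(1-w^2)\le w^2$ under $\theta_0$. Hoeffding's inequality gives

$$\theta_0^{\otimes M}(\mathcal E)\le\exp\Big(-\frac{H^2}{18Mw^2}\Big)\quad\text{if }Mw^2\le H/6. \tag{17}$$

By Bayes' rule,

$$p(\mathcal E)\le2e^{-H}\,\theta_0^{\otimes M}(\mathcal E)<\tfrac12. \tag{18}$$

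*(a)* The event $|Z|\le3$ has probability at least $2/3$. On this event, $R$ varies over families by at most $C(\sqrt n\,w^2+w)$, and $|R|\le C\sqrt n$. The derivative of $R^2/2+\log\Phi(R)$ has size at most $C(1+|R|)$. So $\log L(F^M_x)$ varies by at most $C_2(1+nw^2)$, for an absolute constant $C_2$. Hence

$$\frac{\tilde p_M(\mathcal E)}{\tilde p_M(\mathcal E^c)}\le2e^{C_2(1+nw^2)}p(\mathcal E).$$

If $p(\mathcal E)\le2e^{-C_2nw^2}$, it follows that $\tilde p_M(\mathcal E^c)\ge c$, and so $\mathcal R(\tilde p_M)\ge cw^2$. For a small absolute $c_1>0$, each of the following choices meets this condition.

1. Take $w^2=c_1H/n$, and use (18).
2. If $n\ge M$, take $w^2=c_1H/\sqrt{nM}$. The exponent in (17) is then $-nw^2/(18c_1^2)$.
3. Take $w=H/(4M)$. Then $\ell\le H/2$ for every family, so $\mathcal E$ is empty.

When $n<M$, the middle term of $\varepsilon^2$ is smaller than the first. So the largest available choice always has $w^2\ge c\varepsilon^2$.

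*(b)* Take $w^2=H/(6M)$. By (17), $\theta_0^{\otimes M}(\mathcal E)\le e^{-H/3}<1/2$. Since $\ell\ge0$ on $\mathcal E$, also $\theta_w^{\otimes M}(\mathcal E)<1/2$. For every $Y$, the law $p_M$ is a mixture of these two product laws. So $p_M(\mathcal E^c)\ge1/2$, and $\mathcal R(p_M)\ge cH/M$. ∎
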